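# A One-Inequality Proof of the Tracking Error Bound for Distributed Load Allocation in DC Microgrids

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short, self-contained proof of the tracking bound of Xie, Nazari, Wang, Yin, and Chen for gradient-based load allocation in DC microgrids with quadratic costs. The bound concerns observation noises and load increments whose sums over $h$ consecutive steps have root-mean-square size $O(\sqrt h)$. Its original proof invokes a lemma of Guo and Ljung. Here that lemma is replaced by one application of the Cauchy–Schwarz inequality and a geometric series. If $G$ is the Hessian of the cost and the step size is at most $1/\lambda_{\max}(G)$, the constant left unspecified in the original theorem can be taken to be $\lambda_{\min}(G)^{-1/2}$, whatever the size of the network. With an explicit extra factor, the same proof covers every step size below $2/\lambda_{\max}(G)$.**

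***Index Terms*— DC microgrids, distributed algorithms, tracking error, weak dependence, Abel means.**

## NOMENCLATURE

*MG*: Microgrid

*OLTA*: Optimal load tracking and allocation

## I. INTRODUCTION

Electric vehicles make the loads of a DC microgrid (MG) change constantly, and the best allocation of feeder currents changes with them. An algorithm for optimal load tracking and allocation (OLTA) has to follow this moving target from noisy local measurements. A small step size suppresses the noise but increases the lag.

Xie *et al.* [1] quantified this conflict for a model motivated by trolleybus networks, whose constant-load version was studied in [2]. Their central estimate, [1, Theorem 4.2], bounds the error at step size $\mu$ by a noise term of order $\sqrt\mu$, a load term of order $1/\sqrt\mu$, and a decaying transient. It assumes no independence, only square-root growth of sums over time windows. The proof delegates its essential step to Lemma A.2 of Guo and Ljung [3], which is the closest earlier work. Jin, Zheng, and Guo [4] recently obtained bounds of the same orders, under the same kind of hypothesis, for a momentum algorithm. Khodadadian [5] gives explicit cumulative tracking bounds, assuming control of all matrix-weighted sums of the noise. In the present problem, the difficulty is to pass from unweighted sums to weighted ones.

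The usual way to make this passage is to sum by parts, take norms term by term, and then estimate a boundary term and a series with square-root weights. This paper squares before taking norms, which removes both estimates. The ingredients are classical. The rearrangement into partial sums is Abel's. The weights $h(1-f)^2f^{h-1}$, $h\ge1$, which sum to one, are those behind Frobenius's theorem that Cesàro summability implies Abel summability [6], [7]. The contributions are as follows: 1) These ingredients are combined into a deterministic inequality for symmetric matrices, from which [1, Theorem 4.2] follows by taking expectations. 2) For $\mu\le1/\lambda_{\max}(G)$, where $G$ is the Hessian of the cost, the resulting constant is $\lambda_{\min}(G)^{-1/2}$. 3) The other stable step sizes are covered at the cost of an explicit factor.

The two companion results, [1, Theorems 4.1 and 4.3], are elementary. They are included for completeness, the second with a correction, and no new method is claimed for them.

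Section II states the model and the assumptions. Section III derives the error equation and states the key inequality. Section IV presents the error bounds, Section V evaluates them on a six-feeder network, and Section VI concludes. The proofs are in the Appendix and use no result from [1]–[7].

*Notation:* The Euclidean norm is $|\cdot|$. For a deterministic matrix, $\|\cdot\|$ is the spectral norm. For a random vector, $\|\xi\|=(E|\xi|^2)^{1/2}$. The convention $0^0=1$ is used.

## II. PROBLEM FORMULATION

### A. Network Model

An MG with $n$ feeders has supply currents $u\in\mathbb R^n$, loads $\ell\in\mathbb R^n$, and line currents $x\in\mathbb R^{n-1}$. The OLTA problem of [1] is

$$
\min\ \tfrac12\left(x^\top Rx+u^\top Qu\right)\quad\text{subject to}\quad u=Mx+\ell, \tag{1}
$$

where $R$ and $Q$ are diagonal and positive definite, and $M\in\mathbb R^{n\times(n-1)}$ is the incidence matrix of the network. The full column rank of $M$, assumed in [1], will not be needed.

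### B. Assumptions

Let $d(k)$, $k\ge0$, be the observation noise, and let $\delta(k)=\ell(k)-\ell(k-1)$, $k\ge1$, be the load increment. Each theorem uses one of the following assumptions.

*Assumption 2.1:* $\sigma=\sup_k\|d(k)\|$ and $\bar\delta=\sup_k\|\delta(k)\|$ are finite.

*Assumption 2.2:* There are constants $C_d$ and $C_\delta$ such that, for all $m\ge0$ and $h\ge1$,

$$
\Big\|\sum_{i=m}^{m+h-1}d(i)\Big\|\le C_d\sqrt h,\qquad
\Big\|\sum_{i=m}^{m+h-1}\delta(i+1)\Big\|\le C_\delta\sqrt h. \tag{2}
$$

This is the weak dependence condition of [1, Assumption 2.3], with the windows indexed so as to include $d(0)$, which enters the first update. The noise, the loads, and the initial state may depend on one another in any way.

*Assumption 2.3:* Each of $\{d(k)\}$ and $\{\delta(k)\}$ is independent and identically distributed, with $E[d(k)]=0$, $E[d(k)d^\top(k)]=P_d$, $E[\delta(k)]=\eta_\delta$, and $E[\delta(k)\delta^\top(k)]=P_\delta$. The two sequences and the initial error $\widetilde x(0)$, defined below, are mutually independent.

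## III. GLOBAL OPTIMALITY AND THE DISTRIBUTED ALGORITHM

### A. Optimal Solution and Error Equation

Put

$$
G=R+M^\top QM,\qquad H=G^{-1}M^\top Q,\qquad b=\|H\|.
$$

The matrix $G$ is symmetric and positive definite. Denote its smallest and largest eigenvalues by $\lambda_-$ and $\lambda_+$. After $u$ is eliminated, the cost in (1) has gradient $Gx+M^\top Q\ell$, so the optimum at time $k$ is $x^*(k)=-H\ell(k)$. The algorithm of [1] is

$$
x(k+1)=x(k)+\mu\big(y(k)-Gx(k)\big),\qquad y(k)=Gx^*(k)+d(k).
$$

With $F=I-\mu G$, the error $\widetilde x(k)=x(k)-x^*(k)$ satisfies

$$
\widetilde x(k+1)=F\widetilde x(k)+w(k),\qquad w(k)=\mu d(k)+H\delta(k+1). \tag{3}
$$

Hence

$$
\widetilde x(k)=F^k\widetilde x(0)+\sum_{j=0}^{k-1}F^jw(k-1-j). \tag{4}
$$

Throughout, $\|\widetilde x(0)\|<\infty$ and $0<\mu<2/\lambda_+$. Define

$$
c=\min\Big\{\lambda_-,\ \frac2\mu-\lambda_+\Big\},\qquad
\kappa=\max\Big\{1,\ \frac{\mu\lambda_+}{2-\mu\lambda_+}\Big\}. \tag{5}
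$$

The eigenvalues of $F$ are $f=1-\mu\lambda$, where $\lambda$ is an eigenvalue of $G$. The ratio $(1-f)/(1-|f|)$ equals $1$ if $f\ge0$ and $\mu\lambda/(2-\mu\lambda)$ if $f<0$. Therefore

$$
\|F\|=1-\mu c<1,\qquad 1-f\le\kappa(1-|f|). \tag{6}
$$

For $\mu\le1/\lambda_+$, the constants are simply $c=\lambda_-$ and $\kappa=1$. This range already suffices for the theorem of [1].

### B. The Key Inequality

*Lemma 3.1:* Let $F$ be a real symmetric matrix with $\|F\|\le\rho<1$ whose eigenvalues satisfy $1-f\le\kappa(1-|f|)$. Let $v_0,v_1,\dots$ be vectors, of which only finitely many are nonzero, and put $s_h=v_0+\dots+v_{h-1}$. Then

$$
\Big|\sum_{j\ge0}F^jv_j\Big|^2\le\kappa^2\sum_{h\ge1}\rho^{h-1}\,\frac{|s_h|^2}{h}. \tag{7}
$$

The right side involves the inputs only through $|s_h|^2/h$, whose expectation is exactly what Assumption 2.2 controls.

## IV. CONVERGENCE PROPERTIES

### A. Bounded Disturbances

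*Theorem 4.1:* Under *Assumption 2.1*, for $0<\mu<2/\lambda_+$ and $k\ge0$,

$$
\|\widetilde x(k)\|\le\frac1c\Big(\sigma+\frac{b\bar\delta}{\mu}\Big)+(1-\mu c)^k\|\widetilde x(0)\|. \tag{8}
$$

### B. Weakly Dependent Disturbances

The main result is the following.

*Theorem 4.2:* Under *Assumption 2.2*, for $0<\mu<2/\lambda_+$ and $k\ge0$,

$$
\|\widetilde x(k)\|\le\frac{\kappa}{\sqrt c}\Big(C_d\sqrt\mu+\frac{bC_\delta}{\sqrt\mu}\Big)+(1-\mu c)^k\|\widetilde x(0)\|, \tag{9}
$$

with $c$ and $\kappa$ given by (5). In particular, if $\mu\le1/\lambda_+$, then (9) holds with $\kappa=1$ and $c=\lambda_-$.

The statements in [1] require a contraction constant in $(0,1)$ and have the exponent $k+1$ in the transient. That exponent cannot be used with the exact rate $1-\mu\lambda_-$ in general, as the disturbance-free case shows. With a smaller contraction constant, the printed statements follow as they stand.

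*Corollary 4.1:* Let $\mu^*=1/\lambda_+$, and fix any $c_0\in(0,1)$ with $c_0\le\lambda_-/2$. For $0<\mu<\mu^*$ and $k\ge1$, one has $\|F^k\|\le(1-\mu c_0)^k$ and, under *Assumption 2.2*,

$$
\|\widetilde x(k)\|\le C_{c_0}C_d\sqrt\mu+\frac{bC_{c_0}C_\delta}{\sqrt\mu}+(1-\mu c_0)^{k+1}\|\widetilde x(0)\|,\qquad C_{c_0}=c_0^{-1/2}.
$$

This is [1, Theorem 4.2], including its assertion that the constant depends only on the contraction constant. Likewise, under *Assumption 2.1*, (8) holds with $c_0$ in place of $c$ and with exponent $k+1$, which is [1, Theorem 4.1].

*Remark 4.1:* For comparison, here is the usual argument, specialized to a fixed $F$. Its attribution to [3] is from memory. With $\rho=1-\mu c$ and $\|s_h\|\le C\sqrt h$, summation by parts and the triangle inequality give

$$
\Big\|\sum_{j=0}^{k-1}F^jv_j\Big\|\le C\mu\lambda_+\sum_{h=1}^{k-1}\sqrt h\,\rho^{h-1}+C\sqrt k\,\rho^{k-1}.
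$$

One must then prove that the series is $O((\mu c)^{-3/2})$ and that $\sup_k\sqrt k\,\rho^{k-1}=O((\mu c)^{-1/2})$. The resulting constant has order $\lambda_+c^{-3/2}$. Treating each eigenvector separately avoids the ratio $\lambda_+/c$, but adding up the separate bounds costs a factor $\sqrt{n-1}$. Lemma 3.1 needs neither estimate and incurs neither loss when $\mu\le1/\lambda_+$. It does use the fact that $F$ is fixed and symmetric, so it does not replace the theory in [3] for random, time-varying matrices.

*Remark 4.2:* The constant in (9) is tested by a two-feeder network, for which $G=\lambda$ is a scalar. Take a constant load and $\widetilde x(0)=0$.

1) Let $\mu\le1/\lambda$, and let the noise be independent and centered with standard deviation $C_d>0$. By (4), $\|\widetilde x(k)\|^2\to\mu C_d^2/(\lambda(2-\mu\lambda))$. The bound (9) exceeds the limiting error by the factor $\sqrt{2-\mu\lambda}<\sqrt2$, and it is attained at $\mu=1/\lambda$.

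2) Let $1/\lambda<\mu<2/\lambda$ and $d(k)=(-1)^k$, so that $C_d=1$. By (4), $|\widetilde x(k)|\to1/c$. This exceeds $\sqrt{\mu/c}$, because $\mu c<1$. Thus $\kappa$ cannot be omitted for these larger steps.

### C. Independent Disturbances

Put

$$
\eta=\mu^{-1}G^{-1}H\eta_\delta,\qquad W=\mu^2P_d+H(P_\delta-\eta_\delta\eta_\delta^\top)H^\top,
$$

and let $\Sigma(k)=E[(\widetilde x(k)-\eta)(\widetilde x(k)-\eta)^\top]$.

*Theorem 4.3:* Under *Assumption 2.3*, for $0<\mu<2/\lambda_+$ and $k\ge1$,

$$
E[\widetilde x(k)]=F^kE[\widetilde x(0)]+\sum_{j=0}^{k-1}F^jH\eta_\delta,\qquad
\Sigma(k)=F^k\Sigma(0)F^k+\sum_{j=0}^{k-1}F^jWF^j. \tag{10}
$$

As $k\to\infty$, $E[\widetilde x(k)]\to\eta$ and $\Sigma(k)\to\Sigma=\sum_{j\ge0}F^jWF^j$. The limit solves $F\Sigma F-\Sigma=-W$.

*Remark 4.3:* In [1, Theorem 4.3], the second moment $P_\delta$ appears where $W$ has the covariance $P_\delta-\eta_\delta\eta_\delta^\top$. The formulas agree if $H\eta_\delta=0$. Otherwise the covariance is required: a deterministic ramp load without noise has $\Sigma=0$, although $HP_\delta H^\top\ne0$. Also, [1] assumes independence for $x(0)$ rather than $\widetilde x(0)$, which is the same condition when $\ell(0)$ is deterministic.

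## V. CASE STUDY

The constants in (9) can be bounded by hand. The trolleybus network of [1] has lines $(1,2)$, $(2,3)$, $(2,4)$, $(4,5)$, $(5,6)$, with $Q=I$ and $R=\operatorname{diag}\{0.4,0.38,0.34,0.31,0.36\}$.

*Example 5.1:* Let $r=0.31$ be the smallest resistance. Then $\lambda_-\ge r$, and the largest absolute row sum of $G$ gives $\lambda_+\le5.34$. Since $M^\top M\preceq G-rI$,

$$
b^2=\|G^{-1}M^\top MG^{-1}\|\le\max_{\lambda\ge r}\frac{\lambda-r}{\lambda^2}=\frac1{4r}.
$$

Under Assumption 2.2, for $\mu\le1/5.34$, Theorem 4.2 therefore yields

$$
\|\widetilde x(k)\|\le C_d\sqrt{\frac\mu r}+\frac{C_\delta}{2r\sqrt\mu}+(1-\mu r)^k\|\widetilde x(0)\|.
$$

At the step size $\mu=0.1$ used in [1], the right side is at most $0.57\,C_d+5.11\,C_\delta+0.969^k\|\widetilde x(0)\|$.

## VI. CONCLUDING REMARKS

The tradeoff between noise and load variation in [1, Theorem 4.2] follows from a single deterministic inequality, which also supplies an explicit constant. The argument relies on a common eigenbasis for all time steps. Networks with switching topologies or communication delays are therefore not covered.

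## APPENDIX

**Proof of *Lemma 3.1*:**

In an orthonormal eigenbasis of $F$, both sides of (7) are sums over coordinates. It therefore suffices to treat scalars, with $F=f$ and $|f|\le\rho$. The sequence $s_h$ is eventually constant, so all the series below converge absolutely. Since $f^j=(1-f)\sum_{h>j}f^{h-1}$, the Cauchy–Schwarz inequality gives

$$
\Big(\sum_{j\ge0}f^jv_j\Big)^2
=(1-f)^2\Big(\sum_{h\ge1}f^{h-1}s_h\Big)^2
\le\Big[(1-f)^2\sum_{h\ge1}h|f|^{h-1}\Big]\sum_{h\ge1}|f|^{h-1}\frac{s_h^2}{h}.
$$

The bracket equals $(1-f)^2/(1-|f|)^2\le\kappa^2$, and $|f|^{h-1}\le\rho^{h-1}$. ∎

**Proof of *Theorem 4.1*:**

By (6) and $\|w(i)\|\le\mu\sigma+b\bar\delta$, the sum in (4) has norm at most $(\mu\sigma+b\bar\delta)\sum_{j\ge0}(1-\mu c)^j=(\mu\sigma+b\bar\delta)/(\mu c)$. The first term of (4) has norm at most $(1-\mu c)^k\|\widetilde x(0)\|$. ∎

**Proof of *Theorem 4.2*:**

Fix $k$. Set $v_j=w(k-1-j)$ for $0\le j<k$, and $v_j=0$ for $j\ge k$. Each $s_h$ is a sum of at most $h$ consecutive terms of $w$, so (2) gives $\|s_h\|\le C\sqrt h$ with $C=\mu C_d+bC_\delta$. By (6), Lemma 3.1 applies to every sample path with $\rho=1-\mu c$. Taking expectations,

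$$
\Big\|\sum_{j=0}^{k-1}F^jw(k-1-j)\Big\|^2\le\kappa^2C^2\sum_{h\ge1}(1-\mu c)^{h-1}=\frac{\kappa^2C^2}{\mu c}.
$$

Now (4) and the triangle inequality give (9). ∎

**Proof of *Corollary 4.1*:**

Here $\kappa=1$, $c=\lambda_-\ge2c_0$, and $0\le1-\mu c\le(1-\mu c_0)^2\le1$. Hence $\|F^k\|=(1-\mu c)^k\le(1-\mu c_0)^{2k}\le(1-\mu c_0)^{k+1}$ for $k\ge1$. Substitute this and $c\ge c_0$ into (8) and (9). ∎

**Proof of *Theorem 4.3*:**

Taking expectations in (4) gives the first formula in (10). Since $\eta=F\eta+H\eta_\delta$, equation (3) also gives

$$
\widetilde x(k)-\eta=F^k(\widetilde x(0)-\eta)+\sum_{j=0}^{k-1}F^j\big(w(k-1-j)-H\eta_\delta\big).
$$

The $k+1$ terms on the right are independent, and each $w(i)-H\eta_\delta$ has mean zero and covariance $W$. All cross moments therefore vanish, which gives the second formula in (10). The limits follow from $\|F\|<1$ and $(I-F)^{-1}=\mu^{-1}G^{-1}$. Shifting the index in the series for $\Sigma$ gives $F\Sigma F=\Sigma-W$. ∎

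## REFERENCES

[1] S. Xie, M. H. Nazari, L. Y. Wang, G. Yin, and W. Chen, "Impact of stochastic generation/load variations on distributed optimal energy management in DC microgrids for transportation electrification," *IEEE Trans. Intell. Transp. Syst.*, 2021, doi: 10.1109/TITS.2021.3067196.

[2] D. Zhang, L. Y. Wang, J. Jiang, and W. Zhang, "Optimal power management in DC microgrids with applications to dual-source trolleybus systems," *IEEE Trans. Intell. Transp. Syst.*, vol. 19, no. 4, pp. 1188–1197, Apr. 2018.

[3] L. Guo and L. Ljung, "Performance analysis of general tracking algorithms," *IEEE Trans. Autom. Control*, vol. 40, no. 8, pp. 1388–1402, Aug. 1995.

[4] Y. Jin, X. Zheng, and L. Guo, "Momentum LMS theory beyond stationarity: Stability, tracking, and regret," arXiv:2602.11995, 2026.

[5] S. Khodadadian, "Stochastic tracking of drifting affine fixed points," arXiv:2610.25699, 2026.

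[6] G. Frobenius, "Ueber die Leibnitzsche Reihe," *J. Reine Angew. Math.*, vol. 89, pp. 262–264, 1880.

[7] G. H. Hardy, *Divergent Series*. Oxford, U.K.: Clarendon Press, 1949.
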